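# The Large-Sample Limit of the Maximum-Margin Kernel Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin support vector machine is a basic model of a classifier that fits its training data exactly. When the two classes touch, its population version has no solution and the norm of the fitted function diverges. Scaling arguments predict an exponent for its learning curve, but identify neither the function being learned nor the constant in front. We determine both for rough Matérn kernels, including the Laplace kernel, and for their infinite-bandwidth limits, in every dimension $d\ge3$. After rescaling, the classifier converges to the unique minimizer of its squared norm plus a surface integral over the decision boundary. The rescaled test error converges to a universal constant times a second surface integral. For a single flat interface at infinite bandwidth, this proves the compression law predicted by Paccolat, Spigler and Wyart as an exact identity between limiting errors.

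## 1 Introduction

The large-sample analysis of an estimator usually starts by replacing the sample with the population. For the hard-margin support vector machine (SVM), this step fails as soon as the data have positive density on the decision boundary, because no continuous function separates the classes with a margin. The classifier nevertheless learns. Paccolat, Spigler and Wyart (2020) gave heuristic and numerical evidence that its error decays like $n^{-\beta}$, where

$$\beta=\frac{d-1+\xi}{3d-3+\xi}$$

and $\xi$ is the order of the kernel's cusp at the origin.

An exponent leaves the main questions about such a classifier unanswered. Does it converge to a definite function? Where does it make its mistakes? How does the error depend on the data density, the shape of the boundary and the bandwidth, none of which appears in $\beta$? We answer these questions as follows.

1. Theorem 1 in Section 4 identifies the limit of the classifier as the solution of a convex variational problem with a bulk term and a surface term.
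2. Theorem 2 gives the exact asymptotic test error and the limiting location of the mistakes.
3. Section 5 applies these results to labels that depend on one coordinate. It proves the predicted effect of compressing the other coordinates, and shows that at finite bandwidth the classifier never becomes invariant to them.

Section 6 discusses the cases that remain open.

## 2 Motivation

We first describe the models of interest, and then the obstacle to analyzing them.

### 2.1 The Stripe and Spherical Models

In the *stripe model*, the label depends on one coordinate and changes sign across finitely many parallel hyperplanes. In the *spherical model*, it changes sign across a sphere. Labels are noiseless, and the inputs may be taken to be Gaussian. These are among the simplest problems whose difficulty lies entirely at the decision boundary.

### 2.2 Divergence of the Norm

As the sample grows, oppositely labeled points come arbitrarily close together. The fitted function must differ by at least $2$ on each such pair, so its norm diverges.

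Dividing by the norm does not by itself identify a limit. The margin constraints then reduce to a sign condition, and the zero function satisfies that condition at no cost. Something must remain of the constraints that this argument misses.

### 2.3 Two Competing Costs

The following heuristic indicates what remains. Take a smooth function $g$ with the correct sign and multiply it by a large number $R$, at a cost of $R^2\|g\|^2$. The margin is still violated in a thin layer around the boundary. If $p$ is the data density, that layer contains on the order of $np/(R|\nabla g|)$ points per unit area.

Fitting $\lambda$ randomly labeled points per unit area costs about $\lambda^{1+\xi/(d-1)}$ per unit area. The two costs therefore balance at $R=n^\beta$. This suggests that both survive in the limit, the second as an integral over the boundary that penalizes small slopes.

## 3 Background

We recall the classifier and the work closest to ours.

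### 3.1 Kernels and Maximum-Margin Classification

Fix $0<\xi<2$ and an inverse bandwidth $\vartheta\ge0$, and put $s=(d+\xi)/2$. We use the kernel

$$K(x)=c_0\int(\cos(\omega\cdot x)-1)(\vartheta^2+|\omega|^2)^{-s}\,d\omega ,$$

with $c_0$ chosen so that $K(x)=-|x|^\xi$ when $\vartheta=0$. For $\vartheta>0$ this is the Matérn kernel of smoothness $\xi/2$, up to constants that do not affect the classifier. The Laplace kernel has $\xi=1$.

The associated space $\mathcal F$ consists of the real functions

$$f(x)=f(0)+\int(e^{i\omega\cdot x}-1)(\vartheta^2+|\omega|^2)^{-s/2}\,\Theta(\omega)\,d\omega,\qquad \|f\|^2=c_0^{-1}\|\Theta\|_{L^2}^2<\infty .$$

Constants have seminorm zero, so the intercept is unpenalized. For $\vartheta>0$ we have $\mathcal F=H^s(\mathbb R^d)+\mathbb R$. We write $\|\cdot\|_0$ for the seminorm with $\vartheta=0$.

A function *fits* a sample if $y_if(x_i)\ge1$ for all $i$. The SVM $f_n$ is the function of least seminorm that fits $n$ independent examples. It is unique when both labels occur. Otherwise we take it to be the observed label, or zero for an empty sample.

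### 3.2 Learning Curves of Kernel Classifiers

Steinwart and Scovel (2007), Cabannes and Vigogna (2022) and Lai et al. (2024) bound the rates of regularized kernel classifiers. Exact errors are available for linear SVMs when the dimension grows with the sample size (Kammoun and Alouini, 2020).

The closest work is that of Paccolat, Spigler and Wyart (2020). The exponent $\beta$, the picture of a thin layer of support vectors, and the compression law are their predictions. Paccolat et al. (2020) use these predictions to compare lazy and feature-learning networks. To our knowledge, the limiting function and the error constant have not been identified before.

Two of our preliminary estimates adapt known techniques: disjoint bump functions as in Rakhlin and Zhai (2019), and the leave-one-out argument behind the span bound of Vapnik and Chapelle (2000).

### 3.3 Homogenization of Obstacle Problems

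Many small obstacles can leave an extra term in a limiting energy (Cioranescu and Murat, 1982; Caffarelli and Mellet, 2008). We use the general strategy of matching bounds through a cell problem, as in stochastic homogenization (Dal Maso and Modica, 1986).

In the classical obstacle problems, the extra term adds up the capacities of well-separated obstacles. Here the obstacles interact at leading order, and their effective density depends on the slope of the unknown function.

## 4 A Variational Limit for the Support Vector Machine

Throughout, $d\ge3$, $m=d-1$ and $\gamma=1+\xi/m$, so that $\beta=\gamma/(2+\gamma)$. We assume the following.

- The input density $p$ is continuous and positive, and decays faster than every polynomial.
- The label is $y=\operatorname{sign}q$. Here $q$ is smooth, $q$ and each of its derivatives grow at most polynomially, and $\inf(|q|+|\nabla q|)>0$.
- The decision boundary $\Gamma=\{q=0\}$ is nonempty.

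The Gaussian stripe and spherical models satisfy these assumptions. Let $\sigma$ be surface measure on $\Gamma$, and let $\nu$ be the unit normal pointing into the positive class. All proofs are in the Supplementary Material.

We begin with a model of a small piece of the boundary. Its coordinate $u$ represents the value of the smooth part of the classifier at a training point.

**Definition 1.** Let $\{(z_i,u_i)\}$ be a Poisson process of intensity $\lambda$ on $[0,1]^m\times\mathbb R$, and identify $z$ with $(z,0)\in\mathbb R^d$. The *cell problem* is to minimize $\|h\|_0^2$ subject to

$$|u_i|+\operatorname{sign}(u_i)\,h(z_i)\ge1\quad\text{for all }i .$$

Write $h_\lambda$ for its solution and $E_\lambda$ for its value.

**Lemma 1.** *There are events $G_\lambda$, invariant under $u\mapsto-u$ and with probability tending to one, on which $h_\lambda$ is unique and $E_\lambda\ge c\lambda^\gamma$ for a constant $c>0$. Set $h_\lambda$ and $E_\lambda$ to zero off $G_\lambda$, and let $Z$ be an independent uniform point of $[0,1]^m$. Along some sequence $\lambda\to\infty$,*

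$$\lambda^{-\gamma}\,\mathbb EE_\lambda\to A\in(0,\infty),\qquad |h_\lambda(Z)|\to W\ \text{ in law on }[0,\infty],$$

*where $\mathbb P(W>0)>0$.*

We fix such a sequence and put $\kappa=\mathbb EW$. The constants $A$ and $\kappa$ depend only on $d$ and $\xi$.

Since $s>3/2$, every $g\in\mathcal F$ has a normal derivative $\partial_\nu g\in L^2_{\rm loc}(\Gamma)$. It is nonnegative when $g$ has the correct sign, so the next definition makes sense.

**Definition 2.** On the cone $\mathcal C=\{g\in\mathcal F: yg\ge0\}$, let

$$J(g)=\|g\|^2+A\,S(g),\qquad S(g)=\int_\Gamma\Big(\frac{p}{\partial_\nu g}\Big)^{\gamma}d\sigma\in(0,\infty].$$

Our first theorem shows that minimizing $J$ is the population problem that the SVM solves.

**Theorem 1.** *The functional $J$ has a unique minimizer $g_*$ on $\mathcal C$. As $n\to\infty$,*

$$n^{-2\beta}\,\mathbb E\|f_n\|^2\to J(g_*),$$

*and $n^{-\beta}f_n\to g_*$ uniformly on bounded sets, in probability.*

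Thus the limit depends on the data density only through its values on $\Gamma$. The function $g_*$ has the correct sign, so the mistakes of $f_n$ come from fluctuations that this rescaling removes. The second theorem measures them.

**Theorem 2.** *We have $0<\kappa<\infty$. For every bounded continuous $\varphi$,*

$$n^{\beta}\int\varphi\,\mathbf 1[yf_n\le0]\,p\,dx\ \longrightarrow\ \kappa\int_\Gamma\frac{\varphi\,p}{\partial_\nu g_*}\,d\sigma\qquad\text{in }L^1,$$

*and the limit is finite.*

Taking $\varphi=1$ gives the exact learning curve. Other choices give the error under covariate shift with a bounded continuous density ratio.

**Corollary 1.** $\|g_*\|^2=\beta\,J(g_*)$.

So the limiting function carries exactly a fraction $\beta$ of the squared norm, for every density, boundary and bandwidth. The remaining fraction is the cost of oscillating along $\Gamma$.

## 5 Stripe Model Case Study

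Write $x=(x_1,x')$, and suppose that the label depends only on $x_1$.

### 5.1 Compression of Invariant Directions

Paccolat, Spigler and Wyart predicted that, at large bandwidth, shrinking $x'$ by a factor $\Lambda$ multiplies the error by $\Lambda^{-2(d-1)/(3d-3+\xi)}$.

**Corollary 2.** *Let $y=\operatorname{sign}x_1$ and $\vartheta=0$. Let $\epsilon_n(\Lambda)$ be the expected test error when the inputs are replaced by $(x_1,x'/\Lambda)$. For every fixed $\Lambda>0$,*

$$\epsilon_n(\Lambda)/\epsilon_n(1)\to\Lambda^{-2(d-1)/(3d-3+\xi)} .$$

### 5.2 The Gradient Outer Product

The average gradient outer product of a kernel predictor is used to find relevant directions (see, e.g., Zhu et al., 2026). For the SVM it has a limit, and this limit has full rank even when only one direction is relevant.

**Corollary 3.** *If $\vartheta>0$, then $n^{-2\beta}\int\nabla f_n\nabla f_n^\top p\,dx$ converges in probability to the positive definite matrix $\int\nabla g_*\nabla g_*^\top p\,dx$.*

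## 6 Discussion

**Summary:** We identified the function learned by a maximum-margin kernel classifier when the classes touch, and derived its exact asymptotic error. Both are governed by one convex problem and two universal constants.

**Conclusions:** In this regime, the margin constraints survive as a penalty on shallow crossings of the decision boundary. The penalty is strongest where the data are dense. The limiting density of mistakes along the boundary is proportional to the data density divided by the resulting slope.

**Future Work:** We have no closed form for $A$ or $\kappa$, and no rate of convergence to the limits. The proof does not cover $d=2$, smoother kernels, boundaries with corners, or densities that vanish somewhere. Allowing $\Lambda$ to grow with $n$ would be the next step toward the feature-learning predictions of Paccolat et al. (2020).

# Supplementary Material

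Put $R=n^\beta$, $N=n/R$ and $r=N^{-1/m}$. Then

$$R^2=Nr^{-\xi}=r^{-m-\xi},\qquad R\le N,\qquad Rr\to\infty .$$

The boundary layer has thickness $1/R$ and contains about $N$ points, at tangential spacing $r$. We write

$$\Gamma_T=\Gamma\cap\{|x|\le T\},\qquad B_T=\{z+t\nu(z):z\in\Gamma_T,\ |t|\le T/R\}.$$

Sections A and B collect estimates. Section C proves Theorem 1 by joining dual cell solutions for a lower bound and primal cell solutions for an upper bound. Section D proves Theorem 2 by showing that nearly optimal functions nearly agree in the boundary layer.

## A Preliminary Estimates

### A.1 The function space

Call a compactly supported signed measure *neutral* if its total mass is zero. The definition of $\mathcal F$ gives, for neutral $\mu$,

$$\|\mu\|_*^2:=\sup_{\|f\|\le1}\mu(f)^2=\iint K(x-x')\,d\mu\,d\mu .\tag{1}$$

Rescaling the integral for $K$ shows that $K(x)=-|x|^\xi(1+o(1))$ as $x\to0$. Also $|K(x)|\le|x|^\xi$, so

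$$|f(x)-f(x')|\le\sqrt2\,\|f\|\,|x-x'|^{\xi/2}.\tag{2}$$

We have $\|f\|\le C\|f\|_{H^s}$. Conversely, the frequencies $|\omega|\le1$ contribute a function whose derivatives of each positive order are bounded by a constant times $\|f\|$, because $\xi<2$. Hence $\|f\|$ controls the $H^s$ norm of $f-f(0)$ on bounded sets.

Suppose functions $\psi_i$ are supported in disjoint balls of radii $\rho_i\le1$, with $|D^k\psi_i|\le C\rho_i^{-k}$ for $k\le\lceil s\rceil$. Then

$$\Big\|\sum_i\psi_i\Big\|^2\le C\sum_i\rho_i^{-\xi}.\tag{3}$$

For one function this follows by scaling. For the sum, use the double-integral form of the fractional Sobolev norm, in which at most two terms are nonzero at each pair of points.

Let $\mathcal P$ be the polynomials on $\mathbb R^m$ of degree at most $s$. By equivalence of norms on $\mathcal P$, there is an integer $k_0$ with the following property.

**(P)** If a cube $Q$ is divided into $k_0^m$ congruent *parts*, each $P\in\mathcal P$ oscillates by at most $\frac12\sup_Q|P|$ on each part. Consequently, if every part contains a point where $P\le\varepsilon$ and a point where $P\ge-\varepsilon$, then $\sup_Q|P|\le2\varepsilon$.

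Given a smooth parametrization $\zeta:U\to\Gamma$ on a closed cube, we use the normal coordinates $(z,t)\mapsto\zeta(z)+t\nu(\zeta(z))$ for $|t|\le t_0$.

**Lemma 2.** *For nonoverlapping cubes $Q\subset U$ of side $\rho$, and $0\le\tau\le\rho\le t_0$,*

$$\sum_Q\ \inf_{P\in\mathcal P}\ \sup_{z\in Q,\,|t|\le\tau}|f(z,t)-P(z)|^2\le C(\rho^\xi+\tau^2\rho^{-m})\|f\|^2 .$$

*Proof.* Let $[f]_Q$ be the top-order $H^s$ seminorm on $Q^+=Q\times[-\rho,\rho]$. Then $\sum_Q[f]_Q^2\le C\|f\|^2$.

On a fixed box, the $H^s$ distance to polynomials of degree less than $s$ is bounded by a constant times the top-order seminorm (Dupont and Scott, 1980). Scaling and Sobolev embedding give a polynomial $P(z,t)$ with

$$\sup_{Q^+}|f-P|\le C\rho^{\xi/2}[f]_Q,\qquad\|\partial_t(f-P)\|_{L^2(Q^+)}\le C\rho^{s-1}[f]_Q .$$

Equivalence of norms on polynomials yields

$$\sup_{Q^+}|\partial_tP|^2\le C\rho^{-d}\int_{Q^+}|\partial_tf|^2+C\rho^{\xi-2}[f]_Q^2 .$$

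By the trace theorem, $\sup_t\|\partial_tf(\cdot,t)\|_{L^2(U)}\le C\|f\|$, so the integrals sum to at most $C\rho\|f\|^2$. Approximate $f$ by $P(z,0)$ and sum over $Q$. ∎

### A.2 The layer around the boundary

Let $g_0=c\,q\,(1+|x|^2)^{-M}$, with $M$ large and $c>0$ small enough that $g_0\in H^s$ and $|g_0|\le1$. For a unit lattice cube $D$, let $w_D$ denote quantities bounded by a polynomial in its distance from the origin.

For $u\le1$ and $t\le1$, the set $D\cap\{|g_0|\le u\}$

- meets each ball of radius $t$ in volume at most $w_Dut^m$;
- can be covered by $w_D(t^{-m}+ut^{-d})$ cubes of side $t$.

To see this, divide $D$ into $w_D$ subcubes, on each of which either $|q|$ or some $|\partial_kq|$ is bounded below by a fixed constant. In the first case the set is empty unless $w_Du\ge1$, and then both claims are trivial. In the second case it meets each line in direction $k$ in length at most $w_Du$. Its extent in a column of width $t$ is at most $w_D(u+t)$.

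The same decomposition gives $\sigma(\Gamma\cap D)\le w_D$. By the decay of $p$, the function $p/\partial_\nu g_0$ is bounded and integrable on $\Gamma$, so $J(g_0)<\infty$. Moreover, for $X\sim p$,

$$\mathbb P(|g_0(X)|\le u)\le Cu,\qquad\mathbb P(|g_0(X)|\le u,\ |X-x|\le t)\le Cut^m .\tag{4}$$

Suppose that $g\in\mathcal F$ satisfies $yg\ge\eta|g_0|$ for some $\eta>0$. Call a sample point *critical* if $R|g(x_i)|<2$. For a critical point, let $r_i$ be the smaller of $r$ and one third of the distance to the nearest other critical point.

Fix a smooth $0\le\psi\le1$ supported in the unit ball, with $\psi(0)=1$, and define

$$b=\sum_{i\text{ critical}}y_i\,\psi\big((\cdot-x_i)/r_i\big).\tag{5}$$

**Lemma 3.** *Let the sample size be deterministic or Poisson, with mean at most $2n$. Then $Rg+b$ fits the sample. There is $\theta>0$ such that, for every random set $I$ of critical points,*

$$\mathbb E\sum_{i\in I}r_i^{-\xi}\le C_\eta R^2\,(\mathbb E|I|/N)^\theta .$$

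*In particular, the expected squared norm of the SVM is $O(R^2)$.*

*Proof.* The bumps are disjoint. At a critical point, $y_ib(x_i)=1$ and $y_ig(x_i)\ge0$. At any other point, $y_iRg(x_i)\ge2$ and $|b|\le1$. Thus $Rg+b$ fits.

By (4), there are at most $C_\eta N$ critical points on average. Given one of them, $\mathbb P(r_i<t)\le C_\eta(t/r)^m$. Fix $\xi<\xi'<m$. It follows that $\mathbb E\sum_ir_i^{-\xi'}\le C_\eta Nr^{-\xi'}$, and Hölder's inequality gives the claim with $\theta=1-\xi/\xi'$. For the last statement, take $g=g_0$ and use (3). ∎

**Lemma 4.** *For an independent test point $X$, we have $R\,\mathbb P(y(X)f_n(X)\le0)=O(1)$ and*

$$\lim_{T\to\infty}\limsup_{n\to\infty}R\,\mathbb P\big(y(X)f_n(X)\le0,\ X\notin B_T\big)=0 .$$

*Proof.* Let $f$ be the SVM on $n+1$ points, and $f^i$ the SVM with point $i$ removed. By exchangeability, it suffices to count the points of $I=\{i:y_if^i(x_i)\le0\}$ in each region and divide by $n+1$.

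We may assume that both labels occur, since otherwise $I$ is empty. There are multipliers $\alpha_i\ge0$, supported on points with $y_if(x_i)=1$, such that

$$\langle f,h\rangle=\sum_i\alpha_iy_ih(x_i)\quad\text{for all }h\in\mathcal F .$$

Taking $h=1$ shows that positive multipliers occur in both classes. Taking $h=g_0$ gives

$$\sum_i\alpha_i|g_0(x_i)|\le C\|f\| .\tag{6}$$

For $i\in I$, put $h=f^i-f$ and $H=-y_ih(x_i)\ge1$. Optimality of $f^i$ gives $\langle f^i,h\rangle\le0$. Also $y_jh(x_j)\ge0$ whenever $j\ne i$ and $y_jf(x_j)=1$. Therefore

$$\|h\|^2\le-\langle f,h\rangle\le\alpha_iH .$$

If $\alpha_i=0$, then $h$ is a constant with $y_ih\le-1$. This is impossible at a point of the same class with a positive multiplier. So every point of $I$ has margin exactly one.

For distinct $i,j\in I$ with the same label, (2) now gives $H^2\le2\alpha_iH|x_i-x_j|^\xi$. Hence

$$\alpha_i\ge\tfrac12|x_i-x_j|^{-\xi}.\tag{7}$$

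For dyadic $u\le1$, let $k_{D,u}$ count the points of $I$ in $D\cap\{u/2<|g_0|\le u\}$. Cover this set by cubes of side $t$. Apart from at most two points per cube, each point shares its cube with another point of $I$ having the same label. By (6) and (7),

$$\mathbb Ek_{D,u}\le w_D(t^{-m}+ut^{-d})+Ct^\xi R/u .$$

Write $v=Ru$. For $v\ge1$, take $t=\min(1,r\sqrt v)$. Since $d\ge3$, $Rr\ge1$ and $v\le N$, we obtain

$$\mathbb Ek_{D,u}\le w_DNv^{-\delta},\qquad\delta=\min(1/2,\,1-\xi/2).$$

For every $v$, counting all sample points gives $\mathbb Ek_{D,u}\le w_Dp_DNv$, where $p_D=\sup_Dp$. Taking a weighted geometric mean when $v\ge1$ yields

$$\mathbb Ek_{D,u}\le w_D\,p_D^{\delta/4}\,N\min(v,v^{-\delta/2}).$$

After division by $N$, these bounds are summable over $D$ and $u$. The contributions of distant cubes and of large $v$ are small uniformly in $n$. Finally, on each bounded set $|g_0|\ge c\operatorname{dist}(\cdot,\Gamma)$, and $N/n=1/R$. ∎

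## B The Cell Problem

**Proof of Lemma 1.** Apply the bump construction to the points with $|u_i|<2$, with radii capped at $\lambda^{-1/m}$. As in Lemma 3, it gives a feasible function and shows that $\mathbb EE_\lambda\le C\lambda^\gamma$.

Suppose there are points with $u\in(0,\frac12)$ and with $u\in(-\frac12,0)$. Call these the two *types*. Every feasible $h$ then vanishes somewhere in the cube, so $|h|\le C\|h\|_0$ there. Constraints with sufficiently large $|u_i|$ can therefore be dropped, and finitely many remain.

The minimizer is represented by a neutral measure $\mu^0=\sum_i\alpha_i^0\operatorname{sign}(u_i)\delta_{z_i}$, with multipliers $\alpha_i^0\ge0$. They satisfy

$$E_\lambda=-\iint|z-z'|^\xi\,d\mu^0d\mu^0=\sum_i\alpha_i^0(1-|u_i|).\tag{8}$$

The multipliers are unique because the $z_i$ are distinct. Positive multipliers occur for both signs, which fixes the additive constant in $h_\lambda$. The reflection $u\mapsto-u$ negates $h_\lambda$ and preserves the multipliers.

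*Lower bound on the energy.* Divide the cube into subcubes of side about $M\lambda^{-1/m}$, with $M$ a large constant. With probability tending to one, at least half of them contain both types in each of their $k_0^m$ parts.

If $|h_\lambda-P|\le\varepsilon$ on such a subcube, (P) gives $\frac12\le\sup|h_\lambda|\le3\varepsilon$ there. Lemma 2, in flat coordinates with $\tau=0$, then gives $E_\lambda\ge c\lambda^\gamma$.

*Size of the solution.* With probability tending to one, every subcube in a grid of side about $\lambda^{-1/(2m)}$ contains both types. By (2),

$$\sup_{[0,1]^m}|h_\lambda|\le C\lambda^{-\xi/(4m)}\|h_\lambda\|_0 .\tag{9}$$

Let $G_\lambda$ be the intersection of these two events with the event that $E_\lambda$, $\sum_i\alpha_i^0$ and $\max\{|u_i|:\alpha_i^0>0\}$ are at most $L_\lambda$. Choose the constants $L_\lambda$ so that $\mathbb P(G_\lambda)\to1$. Off $G_\lambda$ we also set the multipliers to zero, so (8) always holds.

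*Nondegeneracy.* Use subcubes of side about $\delta\lambda^{-1/m}$, with $\delta$ a small constant. With probability tending to one, at least $\lambda/4$ of them contain a point with $|u|<\frac12$.

With probability at least $1/2$, we have $E_\lambda\le2C\lambda^\gamma$. Lemma 2 then shows that at most $C'\delta^\xi\lambda\le\lambda/8$ subcubes have polynomial approximation error above $1/20$.

In each remaining occupied subcube, $\sup|P|\ge9/20$. By (P), $|h_\lambda|\ge1/6$ on one of its parts. Thus $\liminf\mathbb P(|h_\lambda(Z)|\ge1/6)>0$, and compactness supplies the required sequence. ∎

From now on, $\lambda$ belongs to this sequence. The next lemma shows that a cell solution can be cut off at almost no cost.

**Lemma 5.** *Fix $\varepsilon>0$ and $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$. For all large $\lambda$, on $G_\lambda$,*

$$\|\chi h_\lambda\|_0^2\le(1+\varepsilon)E_\lambda .$$

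*Proof.* Otherwise, normalizing a sequence of counterexamples gives functions $h_j$ with $\|h_j\|_0=1$ and $\|\chi h_j\|_0^2>1+\varepsilon$. By (9), they tend to zero uniformly on the cube.

Pass to a weak limit, which by (2) is also a locally uniform limit. It vanishes on the cube. It is therefore orthogonal to every $h_j$, since $h_j$ is represented by a measure on the cube. So it is orthogonal to itself, and is zero.

Write $h_j=l_j+v_j$, where $v_j\in H^s$ carries the frequencies $|\omega|>1$. Then $v_j\rightharpoonup0$ in $H^s$ and $\|v_j\|_0\le1$. The functions $l_j$ tend to zero locally, with all derivatives, so $\|\chi l_j\|_0\to0$.

Let $\mathsf M$ be a Fourier multiplier whose symbol is smooth, is at least $|\omega|^s$, and equals $|\omega|^s$ for $|\omega|\ge1$. Scale it by the constant that makes $\|\mathsf Mv_j\|_{L^2}=\|v_j\|_0$. The commutator $[\mathsf M,\chi]$ has order $s-1$, and its symbol decays rapidly in $x$. It is therefore compact from $H^s$ to $L^2$. Hence

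$$\|\chi v_j\|_0\le\|\mathsf M(\chi v_j)\|_{L^2}\le\|\chi\mathsf Mv_j\|_{L^2}+o(1)\le1+o(1),$$

a contradiction. ∎

## C Proof of Theorem 1

### C.1 Dividing the boundary into cells

Take an infinite sequence of examples. Independently, take Poisson variables $n_-\le n_+$ with means $n-n^{2/3}$ and $n+n^{2/3}$. Let $f^\pm$ be the SVM on the first $n_\pm$ examples. The event $\Omega_n=\{n_-\le n\le n_+\}$ fails with probability $O(e^{-cn^{1/3}})$.

A *patch* is the image of a small closed cube $U_j$ in a tangent plane under the local graph parametrization $\zeta_j$ of $\Gamma$. A *packing* is a finite family of disjoint patches.

By Vitali's covering theorem, for each $k$ there is a packing that covers $\Gamma_k$ up to area $2^{-k}$. We can require the following quantities to be at most $1/k$ on each patch: its diameter, the distortion $|D\zeta_j^\top D\zeta_j-I|$, and the oscillations of $\log p$ and of any other prescribed continuous function. A packing is *fine* if $k$ is large.

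Choose $t_0$ so that the tubes $U_j\times[-t_0,t_0]$ have disjoint images. For small $t_0$, the data density in these coordinates lies strictly between constants $p_j^-$ and $p_j^+$, whose ratios to $p$ tend uniformly to one as $k\to\infty$. For large $n$, we obtain a Poisson process of constant intensity $np_j$ in each tube in one of two ways:

- thin the $n_-$ sample, with $p_j=p_j^-$;
- add independent auxiliary points to the $n_+$ sample, with $p_j=p_j^+$.

Given slopes $a_j>0$, tile $U_j$, up to a set of vanishing measure, by *cells* $Q$ of side

$$\rho_j=r(\lambda a_j/p_j)^{1/m}.$$

Let $z_Q$ be the lower corner of $Q$. The map

$$(z,t)\mapsto\big((z-z_Q)/\rho_j,\ Ra_jt\big)$$

sends the points over $Q$ to a Poisson process of intensity $\lambda$. Complete it with independent auxiliary points for $|u|>Ra_jt_0$.

This gives independent copies of the cell problem. A cell is *good* if its copy lies in $G_\lambda$. For large $n$, the points added for $|u|>Ra_jt_0$ have zero multipliers. If $M_j$ is the number of cells in patch $j$, then

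$$M_j\rho_j^{-\xi}=(1+o(1))\,R^2\lambda^{-\gamma}|U_j|(p_j/a_j)^\gamma .\tag{10}$$

We always choose $\lambda$ first, then the packing, and then let $n\to\infty$.

### C.2 The lower bound

Put $g_n=\mathbb Ef^-/R$. By Lemma 3, $\|g_n\|$ is bounded.

For $x\notin\Gamma$, let $d_x$ be the distance to the nearest sample point with label $y(x)$, or zero if there is none. By (2),

$$y(x)f^-(x)\ge-1-\sqrt2\,\|f^-\|\,d_x^{\xi/2}.$$

We have $d_x\to0$ in probability. It is dominated by the distance to the first example with that label, so $\mathbb Ed_x^\xi\to0$. Hence $\liminf y(x)g_n(x)\ge0$.

Using one point of each class and (2), we see that $g_n(0)$ is bounded. So every subsequence has a further subsequence converging weakly and pointwise to some $g\in\mathcal C$. Work along such a subsequence.

Use the thinned sample, and let $a_j$ be $1/k$ plus the average of $\partial_\nu g$ over $U_j$. Give a point over patch $j$ the weight $\alpha_i=\rho_j^{-\xi}\alpha_i^0$, and define

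$$\mu=\sum_i\alpha_iy_i\delta_{x_i}=\sum_Q\mu_Q,\qquad\operatorname{slack}(f)=\sum_i\alpha_i\big(y_if(x_i)-1\big).$$

The measures $\mu_Q$ are independent and neutral. The slack is nonnegative for every function that fits the $n_-$ sample.

**Lemma 6.** *We have $J(g)<\infty$. Given $\varepsilon>0$, for all large $\lambda$ and all sufficiently fine packings,*

$$\liminf_nR^{-2}\,\mathbb E\big[\|f^-\|^2-2\operatorname{slack}(f^-)\big]\ge J(g)-\varepsilon .$$

*For these fixed choices, $\mathbb E\|\mu\|_*^2=O(R^2)$.*

*Proof.* Let $\bar\mu=\mathbb E\mu$. Separate $f^-$ and $\mu$ into their means and centered parts. Applying $2\mu'(f')\le\|\mu'\|_*^2+\|f'\|^2$ to the centered parts, and using independence of the cells, gives

$$\mathbb E\big[\|f^-\|^2-2\operatorname{slack}(f^-)\big]\ge R^2\|g_n\|^2+2\,\mathbb E\sum_i\alpha_i-2\bar\mu(Rg_n)-\sum_Q\mathbb E\|\mu_Q\|_*^2 .\tag{11}$$

Points with positive weight have $|t_i|\le L_\lambda/(Ra_j)=o(\rho_j)$. Within a cell, their distances divided by $\rho_j$ therefore agree with those in the cell problem, up to the distortion of the patch and $o(1)$. Since $\sum_i\alpha_i^0\le L_\lambda$, equations (1) and (8) give

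$$\rho_j^\xi\,\mathbb E\|\mu_Q\|_*^2\le\mathbb EE_\lambda+1\tag{12}$$

for fine packings and large $n$.

To evaluate the mean term, put

$$\Delta_n(z,t)=\frac{g_n(z,t)-g_n(z,-t)}{2t}.$$

By reflection symmetry, cell $Q$ contributes

$$\rho_j^{-\xi}\,\mathbb E\sum_i\alpha_i^0\,\frac{|u_i|}{a_j}\,\Delta_n\Big(z_Q+\rho_jz_i,\frac{|u_i|}{Ra_j}\Big)\tag{13}$$

to $\bar\mu(Rg_n)$.

By Rellich's theorem, $\partial_tg_n\to\partial_tg$ locally in $H^{s'}$ for $\frac12<s'<s-1$. This space embeds in the continuous functions of $t$ with values in $L^2(U_j)$. Thus $\Delta_n(\cdot,t)\to\partial_\nu g$ in $L^2(U_j)$, uniformly for $0<t\le C/R$.

The mean measure of $\sum_i\alpha_i^0|u_i|\delta_{(z_i,u_i)}$ has bounded density and compact support. Repeating it over the cells gives a bounded weight with period $\rho_j\to0$ in $z$, which converges weakly to its average. The average of $\partial_\nu g$ is at most $a_j$. So the sum of (13) over the patch is at most

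$$M_j\rho_j^{-\xi}\Big(\mathbb E\sum_i\alpha_i^0|u_i|+o(1)\Big).$$

Insert this and (12) into (11), and use (8) and (10). After division by $R^2$, the lower limit is at least

$$\|g\|^2+\lambda^{-\gamma}(\mathbb EE_\lambda-1)\sum_j|U_j|(p_j/a_j)^\gamma .$$

Almost every point of $\Gamma$ lies in all but finitely many packings. Lebesgue's differentiation theorem and Fatou's lemma show that the last sum has lower limit at least $S(g)$ as $k\to\infty$. Lemma 3 then forces $S(g)<\infty$, and taking $\lambda$ large proves the inequality.

Finally, (13) and the trace bound give $|\bar\mu(Rf)|\le CR^2\|f\|$ for all $f\in\mathcal F$. Together with (12), this proves $\mathbb E\|\mu\|_*^2=O(R^2)$. ∎

### C.3 The upper bound

**Lemma 7.** *Let $g^\circ\in\mathcal C$ have $J(g^\circ)<\infty$, and let $\varepsilon>0$ be small. For large $n$ there is a function $\tilde f$ fitting the $n_+$ sample, with*

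$$\limsup_nR^{-2}\,\mathbb E\|\tilde f\|^2\le J(g^\circ)+C\varepsilon ,$$

*where $C$ does not depend on $\varepsilon$.*

*Proof.* **Step 1: regularization.** Take a locally finite smooth partition of unity, each of whose members is supported either in a normal chart or away from $\Gamma$. Mollify each chart piece of $g^\circ$ in $z$ only, with summable $H^s$ errors. This preserves its sign. It also makes the piece $C^1$, since $s>3/2$.

Add $\eta g_0$ and call the result $g$. As the mollification errors vanish, dominated convergence gives

$$S(g)\to S(g^\circ+\eta g_0)\le S(g^\circ),$$

with majorant $(p/(\eta\,\partial_\nu g_0))^\gamma$. We may therefore fix $\eta>0$ and a function $g$ that is $C^1$ near $\Gamma$, with

$$yg\ge\eta|g_0|,\qquad\|g-g^\circ\|\le\varepsilon,\qquad J(g)\le J(g^\circ)+\varepsilon .$$

**Step 2: construction.** Choose a small $\varepsilon'>0$. Take a smooth $0\le\chi\le1$, compactly supported in $(0,1)^m\times(-1,1)$ and equal to one on $[\varepsilon',1-\varepsilon']^m\times[-\frac12,\frac12]$.

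Take $\lambda$ large enough for Lemma 5. On the support of $\chi$, the function $h_\lambda$ is bounded and Hölder continuous, with deterministic constants. Mollifying $\chi h_\lambda$ at a small deterministic scale therefore gives a function $v$, supported in the same open box, such that

$$|v-\chi h_\lambda|\le\varepsilon,\qquad\|v\|_0^2\le(1+\varepsilon)E_\lambda,\qquad\mathbb Ev=0 .$$

The last property follows from reflection symmetry. Each derivative of $v$ has a deterministic bound.

Use the augmented $n_+$ sample and a fine packing on whose patches $\log\partial_\nu g$ also oscillates little. Let $a_j$ be the minimum of $\partial_\nu g$ on patch $j$.

Transfer $h_\lambda$, $\chi$ and $v$ to each cell through $(z,t)\mapsto((z-z_Q)/\rho_j,\,t/\rho_j)$, obtaining $h_Q$, $\chi_Q$ and $v_Q$. With $b$ as in (5), define

$$\chi_n=\sum_{Q\text{ good}}\chi_Q,\qquad\tilde f=\frac{Rg+\sum_Qv_Q+(1-\chi_n)b}{1-2\varepsilon}.\tag{14}$$

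**Step 3: the function fits.** Let $x_i$ lie in the support of $\chi_Q$ for a good cell, and let $L$ be a deterministic bound for $|h_Q|$ there. If $R|g(x_i)|\ge1+L$, then $y_i(Rg+h_Q)(x_i)\ge1$.

Otherwise $|t_i|\le C/R=o(\rho_j)$. Then, uniformly,

$$R|g(x_i)|\ge|u_i|-o(1),\qquad h_Q(x_i)=h_\lambda(z_i)+o(1).$$

The cell constraint gives $y_i(Rg+h_Q)(x_i)\ge1-\varepsilon$ for large $n$.

Since $Rg+b$ fits everywhere, its convex combination with $Rg+h_Q$ has margin at least $1-\varepsilon$. Replacing $\chi_Qh_Q$ by $v_Q$ loses at most another $\varepsilon$. Thus $\tilde f$ fits.

**Step 4: the main terms.** The $v_Q$ are independent and centered, so

$$\mathbb E\Big\|Rg+\sum_Qv_Q\Big\|^2=R^2\|g\|^2+\sum_Q\mathbb E\|v_Q\|^2 .$$

Rescaling a cell by $\rho_j^{-1}$ replaces $\vartheta$ by $\vartheta\rho_j\to0$. For a fine packing and large $n$, the rescaled chart is as close to an isometry as we wish, in any fixed number of derivatives. The derivative bounds on $v$ therefore give

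$$\rho_j^\xi\|v_Q\|^2\le\|v\|_0^2+1 .$$

By (10), the main terms have expected squared norm at most $R^2(J(g)+C\varepsilon)$ for large $\lambda$, fine packings and large $n$.

**Step 5: the remainder.** We have $p_j/a_j\le C_\eta$ and $\sum_j|U_j|p_j/a_j\le C_\eta$. The first bound makes $\rho_j/r$ uniformly large when $\lambda$ is large. We may thus assume that $|D^l\chi_n|\le r^{-l}$ for $l\le\lceil s\rceil$.

Let $I$ be the set of critical points within distance $r$ of $\{\chi_n<1\}$. By (3),

$$\|(1-\chi_n)b\|^2\le C\sum_{i\in I}r_i^{-\xi}.$$

For large $n$, critical points over a cell have $|u_i|\le3$. Also $\lambda\sum_jM_j\le C_\eta N$. There are three contributions to $\mathbb E|I|/N$.

- Points over good cells lie within relative distance $2\varepsilon'$ of a cell edge. They contribute at most $C_\eta\varepsilon'$.
- Points over cells that are not good contribute at most $C_\eta\mathbb P(G_\lambda^c)^{1/2}$, by Cauchy–Schwarz.
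- Points over no cell contribute arbitrarily little for fine packings. Outside a large ball, this follows from the volume bound of Section A.2 and the decay of $p$. Inside the ball, they lie within $C/R$ of the uncovered part of $\Gamma$.

Choose $\varepsilon'$, then $\lambda$, then the packing. Lemma 3 gives $\mathbb E\|(1-\chi_n)b\|^2\le\varepsilon^2R^2$. The triangle inequality in (14) completes the proof. ∎

### C.4 Conclusion

Since $\|f^-\|\le\|f^+\|$, Lemmas 6 and 7 give, along any subsequence on which $g_n\rightharpoonup g$,

$$J(g)\le\liminf R^{-2}\mathbb E\|f^-\|^2\le\limsup R^{-2}\mathbb E\|f^+\|^2\le\inf_{\mathcal C}J .$$

So $g$ is a minimizer. The functional is strictly convex modulo constants, and members of $\mathcal C$ vanish on $\Gamma$. The minimizer $g_*$ is therefore unique.

It follows that $g_n\rightharpoonup g_*$ and $R^{-2}\mathbb E\|f^\pm\|^2\to J(g_*)$ along the full sequence. The quantity $\mathbb E\|f_l\|^2$ is nondecreasing in $l$ and is $O(l^{2\beta})$. Poisson concentration gives the same limit for $f_n$.

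Any $f$ fitting the $n_-$ sample satisfies the projection inequality

$$\|f-f^-\|^2\le\|f\|^2-\|f^-\|^2 .$$

Taking $g^\circ=g_*$ in Lemma 7, we obtain

$$\mathbb E\big[\|f_n-f^-\|^2\mathbf 1_{\Omega_n}\big]=o(R^2),\qquad\limsup_nR^{-2}\mathbb E\|\tilde f-f^-\|^2\le C\varepsilon .\tag{15}$$

By (14), $\tilde f/R=g/(1-2\varepsilon)+O(1/R)$ uniformly, and $\|g-g_*\|\le\varepsilon$.

Fix $x_0\in\Gamma$. Both $g$ and $g_*$ vanish there. The function $f_n$ has a zero at distance $o_{\mathbb P}(1)$ from $x_0$, so $f_n(x_0)/R\to0$ in probability. Now (2) and (15), followed by $\varepsilon\to0$, give uniform convergence on bounded sets. ∎

## D Proof of Theorem 2

By (2), the estimate (15) controls differences only on the scale $R$. Mistakes are decided by values of order one, so we need a stronger conclusion inside the layer. The margin constraints provide it.

**Lemma 8.** *For every $T,\delta>0$ there is $\varepsilon>0$ with the following property. If $f^-+w_n$ fits the $n_-$ sample and $\limsup R^{-2}\mathbb E\|w_n\|^2\le\varepsilon$, then*

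$$\limsup_nR\,\mathbb E\operatorname{vol}\{x\in B_T:|w_n(x)|>\delta\}\le\delta .$$

*Proof.* We choose a small $\delta_1$, then $\varepsilon_0$, then $\lambda$ and the packing, and finally $\varepsilon$.

By Lemma 6 and Section C.4, we can arrange that $\mathbb E\operatorname{slack}(f^-)\le\varepsilon_0R^2$ for large $n$. We have

$$\operatorname{slack}(f^-+w_n)=\operatorname{slack}(f^-)+\mu(w_n).$$

Since $\mathbb E\|\mu\|_*^2=O(R^2)$, its expectation is at most $2\varepsilon_0R^2$ when $\varepsilon$ is small. At each point, $y_iw_n(x_i)$ is the difference of two nonnegative margin excesses. Therefore

$$\mathbb E\sum_i\alpha_i|w_n(x_i)|\le3\varepsilon_0R^2 .$$

By (8) and Lemma 1, a good cell has total weight at least

$$c\rho_j^{-\xi}\lambda^\gamma=cR^2|Q|(p_j/a_j)^\gamma .$$

Let $x_Q$ minimize $|w_n|$ among its points of positive weight. Then

$$\mathbb E\sum_{Q\text{ good}}|Q|(p_j/a_j)^\gamma\,|w_n(x_Q)|\le C\varepsilon_0 ,\tag{16}$$

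where $C$ depends neither on $\lambda$ nor on the packing.

Consider only patches meeting $\Gamma_T$. On them $p_j$ is bounded below. Since $\partial_\nu g_*$ is locally integrable, Markov's inequality gives $a_j\le C(T,\delta_1)$ outside patches of total area $\delta_1$. Discard those patches. Also discard the part of $\Gamma_T$ not covered by patches, whose area is at most $\delta_1$ for a fine packing.

Among the remaining cells, mark those that are not good or have $|w_n(x_Q)|>\delta/6$. By (16), their expected area is at most $\delta_1$, provided $\varepsilon_0$ is small and $\lambda$ is large.

Group the cells into cubic blocks of $k_0^m$ cells, leaving out a set of vanishing area. Discard every block containing a marked cell.

Apply Lemma 2 to the blocks with $\tau=C_1/R$, where $C_1\ge T$ is large enough to include all points of positive weight. Both $\rho_j^{m+\xi}R^2$ and $\tau^2R^2$ are independent of $n$. So the expected area of blocks over which $w_n$ is not within $\delta/6$ of some $P(z)\in\mathcal P$ is at most $C_2\varepsilon/\delta^2$. Choose $\varepsilon$ to make this at most $\delta_1$, and discard these blocks too.

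In a surviving block, every cell contains a point where $|P|\le\delta/3$. By (P), $|P|\le2\delta/3$ on the block, so $|w_n|\le\delta$ over it. The expected discarded area is $O(\delta_1)$, with a constant depending only on $d$ and $\xi$. The part of $B_T$ over that area has volume $O(T\delta_1/R)$. Taking $\delta_1$ small proves the lemma. ∎

We can now prove the theorem. It suffices to treat $\varphi\ge0$. Put $a=\partial_\nu g_*$, which is positive and finite almost everywhere, and define

$$Y_{n,T}=R\int_{B_T}\varphi\,\mathbf 1[yf_n\le0]\,p\,dx .$$

Fix $T$ and $\delta$. Construct $\tilde f$ with $g^\circ=g_*$ and $\varepsilon$ small. By (15), Lemma 8 applies to both $(f_n-f^-)\mathbf 1_{\Omega_n}$ and $\tilde f-f^-$.

In the construction, we can make the expected fraction of $B_T$ on which $\chi_n\ne1$ arbitrarily small. The trace bound also makes $\partial_\nu g-a$ small in $L^2(\Gamma_T)$. Let $H_n(z)$ be the value of $h_Q$ at $z\in\Gamma$, and zero outside the cells. By (14), for large $n$,

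$$\big|(1-2\varepsilon)f_n\big(z+\tau\nu(z)/R\big)-\tau a(z)-H_n(z)\big|\le4\delta\tag{17}$$

outside a subset of $\Gamma_T\times[-T,T]$ of expected measure $O(\delta)$.

For fixed $z$, the set of $\tau\in[-T,T]$ with $\operatorname{sign}(\tau)(\tau a+H_n)\le0$ has length $\min(|H_n|/a,T)$. A perturbation of size $4\delta$ changes this set by length at most $\min(8\delta/a,2T)$. The integral of this last bound over $\Gamma_T$ tends to zero with $\delta$.

The function $\varphi p$ is continuous, and the Jacobian of $(z,t)\mapsto z+t\nu(z)$ tends to one on $B_T$. Hence (17) gives

$$\limsup_n\mathbb E\Big|Y_{n,T}-\int_{\Gamma_T}\varphi p\,\min(|H_n|/a,T)\,d\sigma\Big|\to0\quad\text{as }\delta\to0 .$$

The last integral has a bounded integrand and is a sum over independent cells of vanishing area. Its variance therefore tends to zero.

The law of $H_n(z)$ is periodic within each patch. Approximating $a$ in measure by step functions, we find that the mean of the integral converges to the integral of

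$$\varphi p\;\mathbb E\min(|h_\lambda(Z)|/a,T)$$

over the covered part of $\Gamma_T$. We are free to take $\lambda$ arbitrarily large and the packing arbitrarily fine, and $Y_{n,T}$ depends on neither choice. Lemma 1 therefore gives

$$Y_{n,T}\to\int_{\Gamma_T}\varphi p\;\mathbb E\min(W/a,T)\,d\sigma\qquad\text{in }L^1 .$$

As $T\to\infty$, the right side increases to $\kappa\int_\Gamma\varphi p/a\,d\sigma$. The first claim of Lemma 4 shows that this is finite. Taking $\varphi=1$ gives $\kappa<\infty$, while $\kappa>0$ by Lemma 1. The second claim of Lemma 4 removes the restriction to $B_T$. ∎

## E Proofs of the Corollaries

**Corollary 1.** The function $c\mapsto J(cg_*)=c^2\|g_*\|^2+c^{-\gamma}AS(g_*)$ is minimized at $c=1$. Thus $2\|g_*\|^2=\gamma AS(g_*)$, which gives $\|g_*\|^2=\frac{\gamma}{2+\gamma}J(g_*)$. ∎

**Corollary 2.** The compressed density is $\Lambda^mp(x_1,\Lambda x')$. Write $J_\Lambda$ for its functional. For $c>0$, the map $g\mapsto c\,g(\Lambda\,\cdot)$ is a bijection of $\mathcal C$. Since $m\gamma-m=\xi$,

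$$J_\Lambda\big(c\,g(\Lambda\,\cdot)\big)=\Lambda^\xi\big(c^2\|g\|_0^2+(c\Lambda)^{-\gamma}AS(g)\big).$$

For $c=\Lambda^{-\gamma/(2+\gamma)}$, this is a constant multiple of $J(g)$. The new minimizer is therefore $c\,g_*(\Lambda\,\cdot)$. Substituting it into Theorem 2 multiplies the error constant by

$$(c\Lambda)^{-1}=\Lambda^{-2/(2+\gamma)}=\Lambda^{-2(d-1)/(3d-3+\xi)}.\qquad∎$$

**Corollary 3.** By Theorem 1, $f_n/R$ is bounded in probability in $H^s$ on each ball, and converges to $g_*$ in $L^2$ there. Interpolation gives convergence of the gradients in $L^2$ on each ball.

For $\vartheta>0$ we have $\|\nabla f\|_{L^2}\le C\|f\|$. Since $p$ tends to zero at infinity, the tails are uniformly small in probability, and the matrices converge.

If the limit were singular, $g_*$ would be constant along some direction. A member of $H^s+\mathbb R$ with this property is constant, contradicting $S(g_*)<\infty$. ∎
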